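# Recovery from Interventions in Dynamic Causal Networks: Complete Criteria and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When we act briefly on a stable system and then withdraw, we expect it to resume its habits. Hidden confounders can defeat this expectation without leaving any trace in the data: a system that produces independent coin flips may be changed for ever by one intervention.

In this paper we determine exactly which dynamic causal networks allow this. Confounding may extend over all of time, and hidden variables may have their own dynamics. We attach to each network a set of variables, its inner core, computable in polynomial time. If the observed law is uniformly positive and the intervention avoids this core, the effect vanishes, and a sufficiently long finite experiment predicts all horizons at once to any given accuracy. If the intervention meets the core, the effect can be permanent, and no fixed length of follow-up identifies it. A second set, the outer core, gives the exact criterion under ordinary positivity. It is empty precisely when positivity of the data forces a unique steady state.

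## 1 Introduction

### 1.1 Interventions and Equilibrium

Causal prediction usually concerns a fixed horizon. Many decisions depend instead on whether an effect lasts. Closing a road for a day is one kind of action if traffic then returns to normal, and quite another if it settles into a new pattern.

It is tempting to answer this from the data, arguing that a process which forgets its past will also forget an intervention. The following example shows that it need not. Let $U_t$ be independent hidden fair bits, and let us observe $V_t=(A_t,B_t)$, where

$$A_t=A_{t-1}+U_{t-1}+U_t \pmod 2,\qquad B_t=\begin{cases}\text{a fresh fair bit}&\text{if }A_{t-1}=U_{t-1},\\ 1&\text{otherwise.}\end{cases}$$

In the steady state with $A_t=U_t$, all observed bits are independent and fair. Now set $V_0=(0,0)$, once. With probability one half, $A_t\ne U_t$ from then on, and $B_t=1$ for ever.

Blondel (2023) showed that, with static hidden confounders, the natural transition probabilities resume shortly after an intervention. He noted that this guarantee is lost with dynamic hidden confounders, and he restricted his analysis to confounding of finite time span. He proposed hidden Markov models and conditions for ergodicity as future work. We characterize the networks in which recovery can be guaranteed, with no restriction on the span.

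### 1.2 Contributions

We define two nested sets of variables, the *inner core* and the *outer core*. They classify the interventions on any finite set $X$ of observed variables.

| Position of $X$ | Can the effect be permanent? |
|---|---|
| Avoids the outer core | Not if every finite observed pattern has positive probability |
| Meets the outer core only | Yes, but only if the observed law fails to be uniformly positive |
| Meets the inner core | Yes, even if the observed law is uniformly positive |

The results are as follows.

- We prove that avoiding the inner core is necessary and sufficient for recovery, for identifiability of the long-run effect, and for extrapolation from finite experiments (Theorem 19). No mixing assumption is needed, and the finite-horizon effects need not be identifiable.
- Under the same condition we bound the likelihood ratio of the entire infinite trajectory. The bound does not depend on the hidden domains.
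- When the condition fails, we construct two models with different long-run effects that agree on all observational data and on all experiments up to a prescribed follow-up. If the outcome consists of all observed processes, the data can be independent and uniform.
- We prove that the outer core is the exact criterion under ordinary positivity (Theorem 20). It also characterizes unique ergodicity, with an exponential rate computable from the observed law (Theorem 21).

## 2 Background and Previous Work

### 2.1 Dynamic Causal Networks

**Definition 1 (Dynamic Causal Network).** A dynamic causal network (DCN) has $n$ processes, each observed or hidden. A process $A$ has one variable $A_t$ for each $t\in\mathbb Z$. The variables form a directed acyclic graph $\hat G$ that is invariant under time shifts. Each edge advances time by between $0$ and $\ell$ steps, where $\ell\ge1$.

A bidirected edge is the special case of a hidden variable with no parents and two children. For a set $T$ of times, $Z_T$ denotes all the variables at those times and $V_T$ the observed ones.

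**Definition 2 (Model).** A model consists of equations $A_t=f_A(\mathrm{Pa}(A_t),\varepsilon_{A,t})$, with independent uniform noises, and a stationary solution of them. For every $t$, the noises at times $\ge t$ are independent of $Z_{<t}$. Observed variables have finite domains, and hidden variables have standard Borel domains. We assume that the mutual information $I(Z_{<0};V_{\ge0})$ is finite.

The last assumption is automatic if every directed cycle of processes contains a process with a finite domain. In that case $V_{\ge0}$ is a function of the noises at times $\ge0$ and of the finite-domain variables in $[0,n\ell)$. So we cover bidirected edges with arbitrary confounders, as well as finite-state hidden Markov processes.

The intervention $do(X=x)$ fixes a finite set $X$ of observed variables, keeps the earlier time slices, and recomputes the remaining variables. We write $P$ and $P_x$ for the laws without and with it, and $\|\cdot\|$ for total variation distance.

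**Definition 3 (Positivity).** A model is *positive* if every assignment to finitely many observed variables has positive probability. It is *$\delta$-positive* if each value of each observed variable has probability at least $\delta$ given any assignment to finitely many other observed variables. It is *uniformly positive* if it is $\delta$-positive for some $\delta>0$.

Both conditions concern only the observed law. The second is a uniform version of the finite energy condition of Newman and Schulman (1981). It holds, for example, when the data form a Markov chain with a strictly positive transition matrix.

### 2.2 Causal Prediction in Dynamic Systems

Eichler and Didelez (2007) give back-door and front-door criteria for time series. Blondel, Arias and Gavaldà (2017) adapt the hedge criterion of Shpitser and Pearl (2006) to DCNs. Jahn, Karnik and Schulman (2025) allow unbounded confounding chains and bound the segment of the graph needed to decide identifiability at finite horizons. Rabel and Runge (2026) derive identification strategies from symmetries of the mechanisms.

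Finite-horizon identifiability is different from our question. If $X_t\to C_t\to Y_t\to Y_{t+1}$ and a static confounder joins $X_t$ and $C_t$, the effect of $X_0$ on $Y_t$ is not identifiable for any $t\ge0$. Yet we will see that its limit is.

Cinquini et al. (2024) study stability under interventions in linear autoregressions, and Steele et al. (2026) discuss how to represent transient and lasting effects. The surrogate index of Athey et al. (2019) extrapolates short experiments under a surrogacy assumption. Imbens et al. (2022) handle persistent confounding through proxy and completeness conditions. To our knowledge, no necessary and sufficient graphical condition for recovery has been given.

### 2.3 Tools

We build on the C-component factorization of Tian and Pearl (2002). Its extension to the infinite past uses an entropy argument in the manner of Birch (1962). Lemma 13 adapts the stopping-time proof of reverse Hölder inequalities (Coifman and Fefferman, 1974; Kazamaki, 1994). The passage from absolute continuity to prediction follows Blackwell and Dubins (1962). Our counterexamples combine parity models (Shpitser and Pearl, 2006) with products of centred functions of hidden variables, as in Evans (2018).

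We also use the following classical theorem (Rokhlin and Sinai, 1961). For a stationary process $(Y_t)$ with a finite alphabet, the tail $\sigma$-fields $\bigcap_t\sigma(Y_{\ge t})$ and $\bigcap_t\sigma(Y_{\le t})$ agree up to null sets.

## 3 Cores of a Dynamic Causal Network

### 3.1 Notation and Basic Definitions

Fix a nonempty set $Y$ of observed processes, the outcomes. We say that $Y$ *recovers* from $do(X=x)$ if

$$\|P_x(Y_{\ge t})-P(Y_{\ge t})\|\longrightarrow0\qquad(t\to\infty).$$

We delete every process outside $Y$ that has no directed path to $Y$, and from now on $\hat G$ is the remaining graph. Nothing is lost. A model restricts to this graph with its positivity properties, and a model on this graph extends to the original one by adding independent coins.

We use the following notation:

- $J=[n\ell,n\ell+d)$: an interval of $d$ slices containing $X$, which we arrange by shifting time;
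- $[0,m)$, with $m=d+2n\ell$: the *window*;
- $N$: the number of observed variables in the window;
- $p$: the least probability under $P$ of an assignment to these variables.

A $\delta$-positive model has $p\ge\delta^N$.

**Definition 4 (District).** An edge is *hidden* if its tail is hidden. The *districts* of a set $F$ of variables are its connected components under the hidden edges inside $F$, ignoring direction.

The observed parts of the districts of $\hat G$ are the usual C-components. Suppose that $F$ is a union of processes. A district of $F$ that contains two variables of one process equals a nonzero shift of itself. Hence each district of $F$ either has at most one variable per process, or is periodic and unbounded in both directions.

**Definition 5 (Cores).** A set $F$ of variables is *persistent* if all its districts are infinite and every variable of $F$ has a child in $F$. It is *strongly persistent* if this child can always be taken in the same district of $\hat G$ as its parent. The *outer core* is the union of all persistent sets. The *inner core* is the union of all strongly persistent sets.

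Both properties are preserved by unions and by shifts. Each core therefore has its defining property and is a union of processes.

### 3.2 The Core Algorithm

> Function **Core**($\hat G$, mode)
>
> INPUT: a DCN, and a mode, *inner* or *outer*
>
> OUTPUT: the processes of the corresponding core
>
> 1. in inner mode, delete every edge that joins two different districts of $\hat G$;
> 2. while possible, do one of the following:
>    - (a) delete a process whose variables have no remaining child;
>    - (b) delete all the processes that meet some given finite district of the remaining variables;
> 3. return the remaining processes.

**Lemma 6.** Core is correct and runs in polynomial time.

*Proof.* The output is (strongly) persistent, and by induction no variable of a (strongly) persistent set is ever deleted.

Districts are computed as usual for periodic graphs (Orlin, 1984). Take a set of processes that forms a component under hidden edges. Choose offsets $o(A)$ such that $o(B)=o(A)+\text{lag}$ on the edges $A\to B$ of a spanning tree. Let $g$ be the greatest common divisor of the numbers $o(A)+\text{lag}-o(B)$ over its hidden edges. Then $A_s$ and $B_t$ share a district exactly when $s-o(A)-t+o(B)\in g\mathbb Z$, and the districts are finite exactly when $g=0$. Step 2 runs at most $n$ times. ∎

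Each step deletes infinitely many variables. The next lemma shows that finitely many deletions suffice to reach $X$.

**Lemma 7 (Finite removal).** For either core, there is a finite set $K$ containing every variable outside that core with time in $J$. The set $K$ and its parents lie in the window. Moreover, $K$ can be partitioned into blocks $B_1,\dots,B_r$ such that, once $B_1,\dots,B_{j-1}$ are deleted from $\hat G$, the block $B_j$ is either

- (a) one variable with no remaining child (for the inner core, none in its district of $\hat G$); or
- (b) a finite district of the remaining variables.

*Proof.* Let step 2 delete the sets of processes $C_1,\dots,C_u$, in this order. The variables of $C_i$ split into single variables or finite districts, each with time span at most $(|C_i|-1)\ell$.

Put $\rho_u=0$ and $\rho_{i-1}=\rho_i+|C_i|\ell$. For each $i$, take the blocks of $C_i$ that come within time distance $\rho_i$ of $J$, and list them by increasing $i$. Such a block and its neighbours lie within $\rho_{i-1}$ of $J$. Thus all its neighbours in $C_1,\dots,C_{i-1}$ have been listed earlier, which gives (a) or (b). Finally, $\rho_0\le n\ell$. ∎

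All children of a hidden variable lie in its district. Hence, at every stage of this deletion, the remaining set contains the hidden parents of its variables.

### 3.3 Structure of the Argument

Outside the outer core, we follow the deletions of Lemma 7 and compare $P_x$ directly with $P$. Outside the inner core, this can only be done one district at a time. It bounds $P_x$ by laws in which different districts behave as if different histories had occurred, and the main task is to control these laws over an infinite horizon. Inside a core, we construct a conserved quantity that only an intervention can change.

## 4 Recovery

### 4.1 Basic Lemmas

Let $\Pr_h$ be the law obtained by fixing $Z_{<0}=h$ and drawing the later noises. It is defined for every $h$. Fix $b\ge m$, and let $O=V_{[0,b)}$.

For an assignment $v$ to $O$, run the equations under $do(O=v)$. For a set $R$ of variables, let $E_R(v)$ be the event that the original equation of every $W\in R\cap O$, evaluated in this run, returns $v_W$. Induction along a topological order gives, for every $X'\subseteq O$,

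$$\{O=v\text{ under }do(X'=v_{X'})\}=E_{O\setminus X'}(v).\tag{1}$$

On this event the two runs coincide.

A family of events $A(v)$ is *local to $R$* if, given $h$, it is determined by the noises of $R$ and the entries of $v$ on $R\cup\mathrm{Pa}(R)$. If $R$ contains the hidden parents of its variables, then $E_{R'}(v)$ is local to $R$ for all $R'\subseteq R$.

**Lemma 8 (Peeling).** Consider a positive model, and let $K$ be as in Lemma 7. For the outer core, let $R$ be the set of all variables. For the inner core, let $R$ be a district of $\hat G$. If $A(v)$ is local to $R\setminus K$, then for every $h$,

$$\Pr\nolimits_h(A(v))\le p^{-|K\cap R\cap O|}\sum_{v'}\Pr\nolimits_h\big(A(v')\cap E_{K\cap R}(v')\big),$$

where $v'$ ranges over the assignments that agree with $v$ outside $K\cap R$.

*Proof.* Keep only the blocks contained in $R$, and renumber them $B_1,\dots,B_r$. Put

$$R_j=R\setminus(B_1\cup\dots\cup B_j),\qquad A_j(v)=A(v)\cap E_{B_{j+1}\cup\dots\cup B_r}(v).$$

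Then $A_j$ is local to $R_j$. If $B_j$ has no observed variable, $A_j=A_{j-1}$.

Suppose that $B_j=\{W\}$ is observed and of type (a). Then $A_j(v)$ does not depend on $v_W$. As $v_W$ varies, the events $E_{\{W\}}(v)$ partition the sample space. Hence

$$\Pr\nolimits_h(A_j(v))=\sum_{v_W}\Pr\nolimits_h(A_{j-1}(v)).$$

Suppose that $B_j$ is of type (b). Its hidden parents lie in $B_j$, and its observed parents lie in the window. So $E_{B_j}(v)$ depends only on $v$ and on the noises of $B_j$. It is independent of $A_j(v)$, and its probability does not depend on $h$. By (1), it occurs whenever the window naturally takes the values prescribed by $v$, so this probability is at least $p$. Thus

$$\Pr\nolimits_h(A_j(v))\le p^{-1}\Pr\nolimits_h(A_{j-1}(v)).$$

Apply these relations for $j=r,\dots,1$. ∎

**Lemma 9 (Absolute continuity gives recovery).** If $P_x\ll P$ on $\sigma(Y_{<0},Y_{\ge m})$, then $Y$ recovers.

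*Proof.* Let $L$ be the density. The intervention does not affect the past, so $\mathbb E[L\mid Y_{<0}]=1$. The distance at time $t\ge m$ is $\frac12\mathbb E\,|\mathbb E[L\mid Y_{\ge t}]-1|$. By reverse martingale convergence it tends to $\frac12\mathbb E\,|\mathbb E[L\mid\mathcal T]-1|$, where $\mathcal T$ is the future tail. By the theorem quoted in Section 2.3, $\mathcal T\subseteq\sigma(Y_{<0})$ up to null sets. The limit is therefore zero. ∎

### 4.2 Interventions Outside the Outer Core

**Lemma 10.** If $X$ avoids the outer core, then $Y$ recovers in every positive model.

*Proof.* Write $v=(a,z)$, where $a$ assigns the window and $z$ assigns $V_{[m,b)}$. Since $X\subseteq K$, equation (1) and Lemma 8 give

$$P_x(O=v\mid h)\le\Pr\nolimits_h(E_{O\setminus K}(v))\le p^{-N}\Pr\nolimits_h(V_{[m,b)}=z).$$

There are at most $1/p$ values of $a$. Summing over them and letting $b\to\infty$ gives $P_x\le p^{-N-1}P$ on $\sigma(V_{<0},V_{\ge m})$. Apply Lemma 9. ∎

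**Lemma 11 (Exponential forgetting).** Suppose that the outer core is empty, and take $d=\ell$. In every positive model, for every $h$ and every $t\ge0$,

$$\|\Pr\nolimits_h(Z_{\ge t})-P(Z_{\ge t})\|\le(1-p^N)^{\lfloor t/(m+\ell)\rfloor}.$$

*Proof.* Take $b=m$, and fix an assignment $k$ to $K\cap O$. Let $A$ be an event concerning $Z_{\ge m}$, and let $A(v)$ be the event that it occurs under $do(O=v)$. The family $A(v)\cap E_{O\setminus K}(v)$ is local to the complement of $K$. Apply Lemma 8 and sum over all $v$ that extend $k$. By (1),

$$\Pr\nolimits_h(A\mid do(K\cap O=k))\le p^{-N}\Pr\nolimits_h(A).$$

The left side does not depend on $h$. Indeed, every directed path from a negative time to a time $\ge m$ visits $J$, and so meets $K$. Its last variable in $K$ has a child outside $K$, so it is observed and has been fixed.

The Markov chain whose state consists of the last $\ell$ slices therefore satisfies Doeblin's condition in $m+\ell$ steps, with constant $p^N$. The bound follows by coupling. ∎

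### 4.3 Interventions Outside the Inner Core

The C-component factorization needs care here, because a stationary solution can correlate different districts through the infinite past. For example, let $U_t,U'_t$ be independent hidden fair bits, and let

$$A_t=B_{t-1}+U_{t-1}+U_t,\qquad B_t=A_t+U'_{t-1}+U'_t\pmod 2.$$

One solution has $B_t=U_t+U'_t$. In it, $U_t$ and $U'_t$ remain dependent given all observations, although they lie in different districts. We deal with this by conditioning on the remote past, and showing that the observed predictions do not change.

Let $\mathcal G_s=\sigma(Z_{<-s},V_{[-s,0)})$. These $\sigma$-fields decrease, as $s\to\infty$, to a $\sigma$-field $\mathcal G$ with $\sigma(V_{<0})\subseteq\mathcal G\subseteq\sigma(Z_{<0})$. List $O$ as $W_1,W_2,\dots$ in a topological order of $\hat G$ that respects time. Define

$$Q[R](v)=P(E_R(v)\mid\mathcal G),\qquad \pi_i(v)=P(W_i=v_i\mid V_{<0},\,W_{<i}=v_{<i}).$$

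**Lemma 12 (Factorization with an infinite past).** In a uniformly positive model, almost surely,

$$Q[R](v)=\prod_S Q[R\cap S](v),\qquad Q[S](v)=\prod_{i:\,W_i\in S}\pi_i(v),$$

where $S$ ranges over the districts of $\hat G$.

*Proof.* Fix $Z_{<-s}$ and an assignment $u$ to $V_{[-s,0)}$. By the argument for (1), the event $\{V_{[-s,0)}=u\}$ is an intersection of events, one for each district, each determined by the noises of that district at times $\ge-s$. These families of noises therefore remain independent given $\mathcal G_s$. Given $\mathcal G_s$, the event $E_{R\cap S}(v)$ is determined by the family of $S$. This proves the first identity with $\mathcal G_s$ in place of $\mathcal G$. Now let $s\to\infty$.

Next we show that $O$ is independent of $\mathcal G$ given $V_{<0}$. By the chain rule,

$$\sum_{t\ge0}I(Z_{<0};V_t\mid V_{[0,t)})=I(Z_{<0};V_{\ge0})<\infty.$$

The sum of the terms with $s\le t<s+b$ thus tends to zero. By stationarity it equals $H(O\mid V_{[-s,0)})-H(O\mid\mathcal G_s)$, where $H$ denotes entropy. Since

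$$H(O\mid V_{[-s,0)})\ge H(O\mid V_{<0})\ge H(O\mid\mathcal G)\ge H(O\mid\mathcal G_s),$$

the two middle terms are equal. This is the required independence.

It follows that $Q[\{W_1,\dots,W_i\}]=\pi_1\cdots\pi_i>0$. Factor this over districts, and divide by the same expression for $i-1$. Only the factor of the district containing $W_i$ changes, and it is multiplied by $\pi_i$. Multiplying these ratios gives the second identity. ∎

Uniform positivity bounds the change in $\prod_i\pi_i$ when finitely many entries of $v$ change. It gives no such direct bound for the product over one district. The next lemma supplies a bound on moments instead.

**Lemma 13 (Splicing).** Let $P^0,\dots,P^N$ be strictly positive laws of a finite sequence $z$ of finite-valued variables. Suppose that $P^j(z)\le\Lambda P^{j'}(z)$ for all $j,j',z$. For arbitrary indices $j(i)$, let

$$\mu(z)=\prod_iP^{j(i)}(z_i\mid z_{<i}).$$

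Put $c=\Lambda^{-4N}/4$, and define $\eta>0$ by $(2\Lambda^2)^\eta=1+c$. Then, whatever the length of the sequence,

$$\mathbb E_{P^0}\big[(\mu/P^0)^{1+\eta}\big]\le2/c^2.$$

*Proof.* Given a prefix $u$, the conditional laws $P^j(\cdot\mid u)$ are within a factor $\Lambda^2$ of one another. Expand $\mathrm{KL}(P^0(\cdot\mid u)\,\|\,\mu(\cdot\mid u))$ by the chain rule. Its $i$-th term is also the $i$-th term for the pair $P^0,P^{j(i)}$. All such terms are nonnegative, so

$$\mathrm{KL}\big(P^0(\cdot\mid u)\,\|\,\mu(\cdot\mid u)\big)\le\sum_{j=1}^N\mathrm{KL}\big(P^0(\cdot\mid u)\,\|\,P^j(\cdot\mid u)\big)\le2N\log\Lambda .$$

The ratio $L_i=\mu(z_{\le i})/P^0(z_{\le i})$ is a positive $P^0$-martingale. Let $A$ be the event that, after $u$, it never exceeds twice its value at $u$. The maximal inequality gives $P^0(A\mid u)\ge\frac12$. By data processing,

$$2N\log\Lambda\ge\tfrac12\log\frac1{\mu(A\mid u)}-\log2 .$$

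Hence $\mu(A\mid u)\ge c$ for every prefix $u$.

Let $\tau_0=0$, and let $\tau_{k+1}$ be the first $i>\tau_k$ with $L_i>2L_{\tau_k}$, if there is one. Under $\mu$, the time $\tau_k$ exists with probability at most $(1-c)^k$. One step multiplies $L_i$ by at most $\Lambda^2$. So if $\tau_k$ is the last such time, the final ratio $L$ is at most $(2\Lambda^2)^{k+1}$. Therefore

$$\mathbb E_{P^0}L^{1+\eta}=\mathbb E_\mu L^\eta\le\sum_{k\ge0}(1-c)^k(1+c)^{k+1}=\frac{1+c}{c^2}.\qquad∎$$

**Lemma 14 (Overlap over an infinite horizon).** Suppose that $X$ avoids the inner core. There are $\eta>0$ and $C<\infty$, depending only on $\delta$ and $N$, with the following property. In every $\delta$-positive model, $P_x(V_{\mathbb Z})$ has a density $L$ with respect to $P(V_{\mathbb Z})$, and $\mathbb E L^{1+\eta}\le C$.

*Proof.* Fix the observed past $V_{<0}$ outside a null set, and write $v=(a,z)$ as before. Let $P^a(z)=P(z\mid a,V_{<0})$.

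By martingale convergence, $\delta$-positivity persists given the infinite past. Thus $P(a\mid z,V_{<0})$ and $P(a\mid V_{<0})$ lie in $[\delta^N,1]$. By Bayes' rule, the laws $P^a$ are within a factor $\Lambda=\delta^{-2N}$ of one another.

Apply Lemma 8 in each district $S$ with $A(v)=E_{S\setminus K}(v)$, and take conditional expectations given $\mathcal G$. With the first identity of Lemma 12, this gives

$$Q[O\setminus X](v)\le Q[O\setminus K](v)=\prod_SQ[S\setminus K](v)\le p^{-N}\sum_k\prod_SQ[S](a^{k,S},z).$$

Here $k$ ranges over the assignments to $K\cap O$, and $a^{k,S}$ is $a$ with its entries on $K\cap S$ replaced by those of $k$.

Use the second identity of Lemma 12, and discard the factors belonging to the window, which are at most one. What remains of the product over $S$ is a law $\mu_{a,k}(z)$. It draws each variable of $S$ from its conditional law under $P^{a^{k,S}}$. At most $N$ of the assignments $a^{k,S}$ differ from $a$, so Lemma 13 applies with $P^0=P^a$.

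These laws depend on $\mathcal G$ only through $V_{<0}$. By (1), and since $p\ge\delta^N$,

$$L_b:=\frac{P_x(a,z\mid V_{<0})}{P(a,z\mid V_{<0})}\le\delta^{-N^2-N}\sum_k\frac{\mu_{a,k}(z)}{P^a(z)}.$$

There are at most $\delta^{-N}$ terms. Minkowski's inequality, applied given $a$ and $V_{<0}$, yields

$$\mathbb E L_b^{1+\eta}\le 2c^{-2}\,\delta^{-(N^2+2N)(1+\eta)}=:C.$$

The laws $P_x$ and $P$ agree on $V_{<0}$, so $L_b$ is the density of $P_x$ on $\sigma(V_{<b})$. It is a martingale bounded in $L^{1+\eta}$, and its limit is the required density. ∎

## 5 Non-Recovery

In the following models each variable is a finite tuple of binary coordinates. Every observed variable also has a spare fair bit, so that its domain is nontrivial. All choices are made compatibly with time shifts.

### 5.1 A Conserved Charge

Let $F$ be either core. Form a graph $\Gamma$ on $F$ from all the hidden edges inside $F$, together with one edge from each observed variable of $F$ to a child in $F$. For the inner core, choose this child in the same district of $\hat G$.

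Every variable of $\Gamma$ has an outgoing edge. Every component of $\Gamma$ contains an infinite district, so it equals a nonzero shift of itself. Every component is also a shift of one that meets slice $0$. There are therefore finitely many components.

Each edge of $\Gamma$ carries a bit, stored at its tail. We call these bits the *flow*, and add them modulo 2. Each $W\in F$ draws its outgoing bits uniformly, subject to

$$\text{outflow}(W)=\text{inflow}(W)+\xi_W.$$

The $\xi_W$ are independent and equal to $1$ with probability $\gamma$. We take $\gamma=0$ except in Lemma 18. An observed variable of $F$ stores exactly one bit of the flow.

For a component $c$, its *cut* at time $t$ consists of its edges with tail before $t$ and head at time $\ge t$. The *charge* $q_c(t)$ is the sum of the bits on this cut. When $\gamma=0$ and there is no intervention, it is constant in $t$.

The bits of the last $\ell$ slices form a finite Markov chain. For $\gamma=0$, the states with all charges zero form a closed set, so there is a stationary solution with all charges zero. There is likewise one with all charges one.

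**Lemma 15 (Flow).** In any stationary solution:

1. with or without an intervention, the flow bits of the non-intervened observed variables are independent and fair, and are jointly independent of all charges;
2. if $\gamma=0$ and the component $c$ meets $X$, then $do(X=x)$ changes the final charge of $c$ with probability $\frac12$.

*Proof.* Fix a time $b$ after all the variables under consideration. Condition on the $\xi_W$ and on the past before some time $s$. Each variable chooses uniformly from a set whose size does not depend on the history. So the bits drawn in $[s,b)$ are uniform on the solutions of an affine system, and their law is invariant under adding a solution of the homogeneous system.

Every $W\in F$ is joined to a variable at time $\ge b$ by an undirected path $\sigma_W$ of hidden edges of $\Gamma$. Stop the path at the first such variable, and take $s$ earlier than the paths being used.

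For part 1, let $W\to W'$ be the outgoing edge of a non-intervened observed variable. Add one on this edge, on $\sigma_W$ and on $\sigma_{W'}$. This preserves all equations before $b$ and all charges up to $b$. It flips the bit of $W$ and no other observed bit. Invariance under all these single flips proves the claim.

For part 2, take $W\in X\cap c$ and add one on $\sigma_W$ only. This preserves the intervened equations. It flips the sum of inflow and outflow at $W$, and at no other variable before $b$. The change of charge is the total of these sums over $X\cap c$, so it is a fair bit. ∎

To make the charge affect $Y$, variables will draw signs in $\{\pm1\}$ and *report* them. A sign is reported along a shortest directed path to a variable of $Y$, possibly of length zero. Each later variable on the path stores a copy of the preceding coordinate, flipped independently with probability $\frac14$. Different reports use different coordinates.

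### 5.2 Interventions Inside the Outer Core

**Lemma 16.** If the outer core is nonempty, there is a positive model whose equations also have a solution with a different law of $Y$. If $X$ meets the outer core, then in this model $Y$ does not recover from $do(X=x)$, for any $x$.

*Proof.* Let $F$ be the outer core, and take all charges zero. For each edge of $\Gamma$ with bit $\varphi$, its tail draws and reports a sign with mean $\frac12(-1)^\varphi$. Given the flow, every finite pattern of report coordinates has positive probability. By Lemma 15 the model is positive.

For each component $c$, multiply the final coordinates of the reports from its cut at time $t$. Let $g_t$ be the sum of these products over $c$. It is a fixed bounded function of $Y$ near time $t$. Its mean given the flow is $\sum_c\lambda_{c,t}(-1)^{q_c(t)}$, where the $\lambda_{c,t}$ are positive and take finitely many values.

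The solution with all charges one reverses the sign of this mean. If $X$ meets $F$, then by Lemma 15 the intervention lowers the mean by at least $\min\lambda_{c,t}$ for all large $t$. ∎

### 5.3 Interventions Inside the Inner Core

For the inner core, each cut lies in one district of $\hat G$. This lets the system react to its charge without revealing the separate bits.

**Lemma 17 (Invisible permanent effects).** Suppose that $X$ meets the inner core. For every $T\ge0$ and $\epsilon>0$ there are uniformly positive models $M$ and $M'$, with finite domains, such that:

1. they have the same observed law $P$, and the same law of $V_{\le T}$ under every intervention at nonnegative times;
2. some event concerning finitely many variables of $Y$ has time shifts $D_t$ that satisfy, for every $x$ and all large $t$,
$$P(D_t)=P'_x(D_t)\le\epsilon,\qquad P_x(D_t)\ge1-\epsilon;$$
3. if $Y$ consists of all observed processes, the observed variables are independent and uniform under $P$.

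*Proof.* Let $F$ be the inner core, and take all charges zero.

*The model $M$.* For each component $c$ and time $t$, choose a finite tree $\Theta$ of hidden edges of $\hat G$. It must contain all the tails of the cut and some variable at time $\ge t+T$. This is possible because $c$ lies in one infinite district of $\hat G$. We choose the trees for $t=0$ and shift them.

For every edge $e$ of $\Theta$, its hidden tail draws two independent fair signs $\alpha_e,\beta_e$, which both endpoints can read. For a variable $W$ of $\Theta$, let $\chi_W$ be $-1$ raised to the sum of the bits on the cut edges with tail $W$. Put $\kappa_W=-1$ at one variable of $\Theta$ and $\kappa_W=1$ at the others. Each $W$ draws and reports a sign $s_W$ with conditional mean

$$\frac14\Big(\prod_{e\ni W}\alpha_e+\kappa_W\chi_W\prod_{e\ni W}\beta_e\Big).$$

Different pairs $(c,t)$ use independent randomness.

Condition on the flow, and expand the mean of $\prod_{W\in A}s_W$. If $A$ is a nonempty proper subset of the variables of $\Theta$, some edge has exactly one endpoint in $A$. Every term contains exactly one sign of that edge, so the mean is zero. If $A$ is all of $\Theta$, a term survives only if the two ends of every edge choose the same letter. Only the all-$\alpha$ and all-$\beta$ terms do so, and hence

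$$\mathbb E\Big[\prod_{W\in\Theta}s_W\ \Big|\ \text{flow}\Big]=4^{-|\Theta|}\big(1-(-1)^{q_c(t)}\big)=:\theta\in[0,\tfrac18].\tag{2}$$

The signs therefore have conditional law $2^{-|\Theta|}(1+\theta\prod_Ws_W)$. At charge zero they are independent and fair.

*Uniform positivity.* The reports depend on the flow, in law, only through the charges. By Lemma 15, each observed flow bit is fair given all other observed coordinates.

Given the flow, flipping one report coordinate changes at most two factors in the joint law of the reports, each by a ratio of at most $3$. Each of its values thus has conditional probability at least $\frac1{10}$. So $M$ is $10^{-w}$-positive, where $w$ bounds the number of coordinates of an observed variable.

If $Y$ contains all observed processes, each report has exactly one observed coordinate. This proves part 3.

*The model $M'$.* Keep the reporting mechanisms, but make all flow bits and all signs $s_W$ independent and fair. By Lemma 15 and (2), the observed law is unchanged.

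Consider an intervention at nonnegative times in $M$. The signs $\alpha_e,\beta_e$ are hidden, so it does not alter them. Trees with $t\le0$ still have charge zero. Trees with $t>0$ have drawn only a proper subset of their signs by time $T$. So the non-intervened signs $s_W$ up to time $T$ are independent and fair given the flow. Together with Lemma 15, this proves part 1.

*The long run.* In $M'$ an intervention affects only finitely many coordinates. In $M$, let $g_{c,t}$ be the product of the final coordinates of the reports of the tree for $(c,t)$. When no intervened variable is involved, (2) shows that its mean given the flow is $\lambda_{c,t}\,q_c(t)$. Here the $\lambda_{c,t}$ are positive and take finitely many values, with minimum $\lambda$.

By Lemma 15, $g_t=\sum_cg_{c,t}$ has mean zero under $P$ and mean at least $\lambda/2$ under $P_x$, for all large $t$. Run $k$ independent copies of each model side by side, which preserves uniform positivity and parts 1 and 3. Let $D_t$ be the event that the average of the copies of $g_t$ exceeds $\lambda/4$. Chebyshev's inequality gives part 2 for large $k$. ∎

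These models contain an exact conservation law. The obstruction survives in quantitative form when every mechanism is noisy.

**Lemma 18 (Noisy mechanisms).** Suppose that $X$ meets the inner core. For some fixed $\delta>0$, the divergence $\mathrm{KL}(P_x(Y_{\mathbb Z})\,\|\,P(Y_{\mathbb Z}))$ is unbounded over $\delta$-positive models with fixed finite domains and strictly positive mechanisms.

*Proof.* Take one copy of $M$ with $0<\gamma<1$. Every variable now takes every value with positive probability given its parents. The proof of uniform positivity applies unchanged, with the same $\delta$.

Along some sequence $\gamma\to0$, the stationary laws converge to a stationary law for $\gamma=0$. The probabilities of finite patterns under $P$ and $P_x$ converge with them.

In the limit model, let $c$ meet $X$ and be invariant under a shift by $u>0$. Given the flow, the $g_{c,ju}$ are independent. Their averages over negative and over positive $j$ converge to $\lambda_{c,0}$ times the initial and the final charge, respectively. These limits agree almost surely under $P$, and differ with probability $\frac12$ under $P_x$. The limiting divergence is thus infinite, and lower semicontinuity gives the claim. ∎

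## 6 Soundness and Completeness

Let $P_x^T$ be the law that draws $Y_{[-T,T]}$ from $P_x$, and the rest of $Y$ from its observational conditional law given these values. It is the surrogate prediction based on an experiment recorded during $[-T,T]$. We say that two models have the same *long-run effect* if $\|P_x(Y_{\ge t})-P'_x(Y_{\ge t})\|\to0$.

**Theorem 19 (The inner core criterion is sound and complete).** Let $X$ be a finite set of observed variables and $Y$ a nonempty set of observed processes of a DCN. The following are equivalent, where models are uniformly positive and $x$ is arbitrary.

1. $X$ avoids the inner core of the network formed by $Y$ and its ancestors.
2. For every $\delta>0$ there are $\eta>0$ and $C<\infty$ such that, in every $\delta$-positive model, $P_x(Y_{\mathbb Z})$ has a density $L$ with respect to $P(Y_{\mathbb Z})$ and $\mathbb EL^{1+\eta}\le C$.
3. In every model, $\|P_x^T(Y_{\mathbb Z})-P_x(Y_{\mathbb Z})\|\to0$ as $T\to\infty$.
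4. In every model, $Y$ recovers from $do(X=x)$.
5. The observed law determines the long-run effect.
6. For some $T$, the long-run effect is determined by the observed law together with the laws of $V_{\le T}$ under all interventions at nonnegative times.

*Proof.* Lemma 14 and Jensen's inequality give $1\Rightarrow2$. Under 2, the law $P_x^T$ has density $\mathbb E[L\mid Y_{[-T,T]}]$, which converges to $L$ in $L^1$. This gives 3. Each $P_x^T$ is absolutely continuous with respect to $P$, and so is any limit in total variation. Lemma 9 then gives $3\Rightarrow4$. The implications $4\Rightarrow5\Rightarrow6$ are immediate. Lemma 17 with $\epsilon<\frac12$ gives $6\Rightarrow1$. ∎

Statement 2 also describes how the natural transition probabilities resume under dynamic confounding. By the chain rule and Jensen's inequality,

$$\sum_{t\ge0}\mathbb E_{P_x}\,\mathrm{KL}\big(P_x(Y_t\mid Y_{<t})\,\|\,P(Y_t\mid Y_{<t})\big)\le\frac{\log C}{\eta}.$$

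The transitions may differ at every step, but their total discrepancy over all time is bounded in terms of $\delta$ and $N$ alone.

**Theorem 20 (The outer core criterion is sound and complete).** $Y$ recovers from every intervention on $X$ in every positive model if and only if $X$ avoids the outer core.

*Proof.* By Lemmas 10 and 16. ∎

**Theorem 21 (Ergodicity).** The equations of every positive model on $\hat G$ have a unique stationary law if and only if the outer core is empty. In that case they converge to it from every initial state, and hence after every finite intervention, at the rate of Lemma 11.

*Proof.* By Lemmas 11 and 16. ∎

## 7 Examples

Consider the traffic network of Blondel (2023). The hidden weather $w_t$ affects two traffic flows $tr1_t$ and $tr2_t$. These affect the delay $d_t$, which affects both flows on the next day. We intervene on $tr1$ for finitely many days and take the delay as the outcome.

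| Added edges | Outer core | Inner core | Conclusion |
|---|---|---|---|
| none | empty | empty | exponential recovery under positivity |
| $w_t\to tr1_{t+1}$ | empty | empty | the same, despite confounding of infinite span |
| $w_t\to w_{t+1}$ | $w$ | $w$ | recovery under positivity |
| $w_t\to tr1_{t+1}$, and hidden roadworks $r_t\to d_t,d_{t+1}$ | all | empty | recovery under uniform positivity, but not under positivity alone |
| $w_t\to tr1_{t+1}$ and $w_t\to d_t$ | all | all | permanent effects possible under uniform positivity |

The second and the last networks differ by one edge. Once the weather also acts directly on the delay, even uniformly positive records of the traffic no longer guarantee that a temporary closure has a temporary effect.

## 8 Conclusions

### 8.1 Conclusions

The graph of a DCN determines whether positivity of its data guarantees recovery from an intervention, and the test takes polynomial time. Confounding of infinite span is not by itself an obstacle. Under uniform positivity, the obstacle is a persistent set inside a single district. This same structure governs overlap over an infinite horizon, identification of long-run effects, and extrapolation from finite experiments.

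### 8.2 Future Work

Theorem 19 bounds the total discrepancy but gives no rate of recovery, and it would be useful to know which further observable conditions supply one. Between the two cores, a positive model can have a nonzero long-run effect, and we have not characterized when its value is identifiable. Interventions that are never withdrawn and continuous observed variables also lie outside the present results.

## References

- Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
- Birch, J. (1962). Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics* 33.
- Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33.
- Blondel, G. (2023). *Causal Discovery and Prediction: Methods and Algorithms*. Doctoral thesis, arXiv:2309.09416.
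- Blondel, G., Arias, M. and Gavaldà, R. (2017). Identifiability and transportability in dynamic causal networks. *International Journal of Data Science and Analytics* 3.
- Cinquini, M., Beretta, I., Ruggieri, S. and Valera, I. (2024). A practical approach to causal inference over time. arXiv:2410.10502.
- Coifman, R. and Fefferman, C. (1974). Weighted norm inequalities for maximal functions and singular integrals. *Studia Mathematica* 51.
- Eichler, M. and Didelez, V. (2007). Causal reasoning in graphical time series models. *UAI*.
- Evans, R. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234.
- Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.
- Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.
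- Newman, C. and Schulman, L. S. (1981). Infinite clusters in percolation models. *Journal of Statistical Physics* 26.
- Orlin, J. (1984). Some problems on dynamic/periodic graphs. In *Progress in Combinatorial Optimization*. Academic Press.
- Rabel, M. and Runge, J. (2026). Symmetries and causality: causal effect identification beyond IID data. arXiv:2609.03697.
- Rokhlin, V. and Sinai, Ya. (1961). Construction and properties of invariant measurable partitions. *Doklady Akademii Nauk SSSR* 141.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Steele, R., Weinberger, N., Baker, T. and Shrier, I. (2026). Modifying causal models to distinguish between transient and lasting causal effects. arXiv:2605.29961.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
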